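# An Elementary Proof of the $e/(e-1)$ Guarantee for Constrained Log-Submodular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Djolonga, Jegelka and Krause studied facility location models over the bases of a direct sum of uniform and regular matroids. They showed that minimizing a convex upper bound approximates the log-partition function within a factor of $e/(e-1)$, and that every minimizer yields a lower bound certifying this factor. Their proof combines Fenchel duality, the correlation gap theorem and the negative association of strongly Rayleigh measures. We prove the same theorem, certificate included, in about a page and without these tools. For the upper bound we compare the minimizer with one explicit point, given by a threshold for each customer. For the lower bound we estimate the probability that a random basis misses a set, by deleting the elements of that set one at a time. Only elementary calculus, convexity and linear algebra are needed.

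## 1 Introduction

Choosing a set under constraints often leaves many solutions of similar quality. For example, suppose that a city must open a prescribed number of clinics in each district, and that every resident will attend the open clinic that suits them best. A planner may want to know how many good plans there are, and which sites most of them share. One way to make this precise is to give each feasible plan $X$ a probability proportional to $\exp F(X)$, where $F(X)$ is the total utility of the residents. The basic quantity to estimate is then the normalizer $\mathcal Z$ of this distribution.

Djolonga, Jegelka and Krause [1] introduced a convex upper bound $\mathcal R$ and a computable lower bound $\mathcal L$ on $\log\mathcal Z$. Their main result [1, Thm. 4] says that the two are within a factor of $e/(e-1)$ at any minimizer of $\mathcal R$. They prove it by passing to a dual problem over the matroid base polytope, and then applying general theorems on submodular extensions and on negative dependence. We give a direct proof, which has two parts.

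- We bound the minimum of $\mathcal R$ by taking one directional derivative, towards an explicit point. No dual problem is formed.
- We reduce the required negative dependence to one inequality about deleting an element. It follows from a rank-one determinant update for regular matroids, and from comparing two binomial coefficients for uniform ones.

**Related work.** The theorem, the two bounds, and the plan of comparing them through their common entropy term are due to [1], whose proof is the only one we know. The ingredients of our argument are classical, and our contribution is the shorter route through them. Bounding a maximum by a threshold plus the excesses over it goes back to Lai and Robbins [2] and, for facility location, to Cornuéjols et al. [3]. The scalar inequality that produces $1-1/e$ is familiar from Goemans and Williamson [4] and Ageev and Sviridenko [5]. Karimi et al. [6] apply it to the level sets of a facility location function for the purpose of maximization, and the formulas (2) below appear there. Chekuri et al. [7] showed that negative correlation can only increase expected coverage. Our Lemma 1 is a known consequence of Rayleigh monotonicity. It follows from Choe and Wagner [8], who treat both matroid classes through the half-plane property and use the same telescoping argument [8, Prop. 3.4]. It also follows from the theory of Borcea et al. [9], on which [1] relies. None of these results is assumed in our proof of the theorem.

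## 2 Background — facility location, level sets and matroids

Let $V=\{1,\dots,n\}$ and $c=1-1/e$. For $\mathbf y\in\mathbb R^n$ and $X\subseteq V$ we write $\mathbf y(X)=\sum_{i\in X}y_i$. We abbreviate $T\cup\{i\}$ and $T\setminus\{i\}$ to $T+i$ and $T-i$, and use $[\![\cdot]\!]$ for the indicator of a statement.

**Facility location.** Given weights $w_{i,j}\ge0$ for facilities $i\in V$ and customers $j=1,\dots,m$, put
$$F=\sum_{j=1}^mF_j,\qquad F_j(X)=\max_{i\in X}w_{i,j},\qquad F_j(\emptyset)=0.$$
Weighted coverage is the case in which the nonzero weights of each customer are equal.

**Level sets.** For $t\ge0$ let $S_j(t)=\{i: w_{i,j}>t\}$. We have $F_j(X)>t$ exactly when $X$ meets $S_j(t)$. Hence every random set $\mathbf X$ satisfies
$$\mathbb E[F(\mathbf X)]=\sum_{j=1}^m\int_0^\infty\Pr\big(\mathbf X\cap S_j(t)\ne\emptyset\big)\,dt.\tag{1}$$
For $\boldsymbol\mu\in[0,1]^n$ define
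$$\tilde f(\boldsymbol\mu)=\sum_{j=1}^m\int_0^\infty\Big(1-\prod_{i\in S_j(t)}(1-\mu_i)\Big)dt,\qquad \bar f(\boldsymbol\mu)=\sum_{j=1}^m\int_0^\infty\min\{1,\boldsymbol\mu(S_j(t))\}\,dt.\tag{2}$$
By (1), $\tilde f$ is the *multilinear extension* of $F$, that is, its mean when each $i$ is chosen independently with probability $\mu_i$.

**Matroids.** The bases of a *uniform* matroid are all subsets of some fixed size $k$. A *regular* matroid is given by the columns $\mathbf u_i\in\mathbb R^r$ of a totally unimodular matrix, which we may take to have full row rank. Its bases are the sets of $r$ columns with determinant $\pm1$, and all other sets of $r$ columns have determinant $0$. A basis of a *direct sum* is a union of one basis from each summand, where the summands have disjoint ground sets. As in [1], a direct sum of uniform and regular matroids is called *normalizable*.

## 3 The two bounds and our approach

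Let $\mathcal M$ be the set of bases of a normalizable matroid on $V$, and let $\mathcal Z=\sum_{X\in\mathcal M}e^{F(X)}$. The approximating distributions on $\mathcal M$ are
$$\mathbb Q_{\boldsymbol\theta}(X)=e^{\boldsymbol\theta(X)-A(\boldsymbol\theta)},\qquad A(\boldsymbol\theta)=\log\sum_{X\in\mathcal M}e^{\boldsymbol\theta(X)},\qquad\boldsymbol\theta\in\mathbb R^n.$$
We write $\mu_i=\mathbb Q_{\boldsymbol\theta}(i\in\mathbf X)$ for the marginals and $H$ for the entropy of $\mathbb Q_{\boldsymbol\theta}$. Directly from the definitions,
$$\boldsymbol\mu=\nabla A(\boldsymbol\theta),\qquad H=A(\boldsymbol\theta)-\boldsymbol\mu^\top\boldsymbol\theta\ge0.$$

Fix either $\mathcal D=\mathcal M$ or $\mathcal D=2^V$, and define the convex functions
$$h_j(\mathbf y)=\max_{X\in\mathcal D}\big(F_j(X)-\mathbf y(X)\big).$$
The bounds of [1] are
$$\mathcal R(\boldsymbol\theta_1,\dots,\boldsymbol\theta_m)=A\Big(\sum_{j=1}^m\boldsymbol\theta_j\Big)+\sum_{j=1}^mh_j(\boldsymbol\theta_j),\qquad\mathcal L(\boldsymbol\theta)=H+\tilde f(\boldsymbol\mu).$$
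The choice $\mathcal D=\mathcal M$ gives the objective in [1, Eq. (7)], and $\mathcal D=2^V$ gives its relaxation in [1, Eq. (10)]. We treat both at once.

Our approach is to place $\log\mathcal Z$ and the minimum of $\mathcal R$ between $H+\tilde f(\boldsymbol\mu)$ and $H+\bar f(\boldsymbol\mu)$. By (2), these two quantities can be compared one level set at a time.

## 4 How often a random basis misses a set

We use only one property of the matroid.

**Lemma 1.** *For every $\boldsymbol\theta\in\mathbb R^n$ and $S\subseteq V$,*
$$\mathbb Q_{\boldsymbol\theta}(\mathbf X\cap S=\emptyset)\le\prod_{i\in S}(1-\mu_i).$$

The reason is that forbidding some elements can only make each remaining element more likely to be used. Appendix A proves this lemma and the results of Section 5.

The lemma is the last step of the chain
$$c\min\{1,\boldsymbol\mu(S)\}\ \le\ 1-e^{-\boldsymbol\mu(S)}\ \le\ 1-\prod_{i\in S}(1-\mu_i)\ \le\ \mathbb Q_{\boldsymbol\theta}(\mathbf X\cap S\ne\emptyset).\tag{3}$$
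The first step holds because $1-e^{-s}$ is increasing and concave, with values $0$ at $s=0$ and $c$ at $s=1$. The second is $1-\mu_i\le e^{-\mu_i}$. Taking $S=S_j(t)$, integrating over $t$ and summing over $j$, we obtain from (1) and (2) that
$$c\,\bar f(\boldsymbol\mu)\le\tilde f(\boldsymbol\mu)\le\mathbb E_{\mathbb Q_{\boldsymbol\theta}}[F].\tag{4}$$

## 5 Bounding the log-partition function without duality

We start with the standard mean-field bound and the validity of $\mathcal R$. Both hold for all parameters.

**Proposition 1.** *For any $\boldsymbol\theta_1,\dots,\boldsymbol\theta_m$ with sum $\boldsymbol\theta$,*
$$H+\mathbb E_{\mathbb Q_{\boldsymbol\theta}}[F]\le\log\mathcal Z\le\mathcal R(\boldsymbol\theta_1,\dots,\boldsymbol\theta_m).$$

Optimality enters only in the next statement. Starting from a minimizer, $\mathcal R$ cannot decrease as we move towards the point with coordinates $\max\{w_{i,j}-\tau_j,0\}$. We choose $\tau_j$ as the level at which $\boldsymbol\mu(S_j(t))$ first drops to one or below.

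**Proposition 2.** *Let $(\boldsymbol\theta_1^*,\dots,\boldsymbol\theta_m^*)$ minimize $\mathcal R$, and take $H$ and $\boldsymbol\mu$ at $\boldsymbol\theta^*=\sum_j\boldsymbol\theta_j^*$. Then*
$$\mathcal R(\boldsymbol\theta_1^*,\dots,\boldsymbol\theta_m^*)\le H+\bar f(\boldsymbol\mu).$$

Together with (4), these propositions give the theorem.¹

**Theorem 1** ([1, Thm. 4]). *Let $F$ be a facility location function and $\mathcal M$ the set of bases of a normalizable matroid. For either choice of $\mathcal D$, every minimizer $(\boldsymbol\theta_1^*,\dots,\boldsymbol\theta_m^*)$ of $\mathcal R$, with sum $\boldsymbol\theta^*$, satisfies*
$$\mathcal L(\boldsymbol\theta^*)\le\log\mathcal Z\le\mathcal R(\boldsymbol\theta_1^*,\dots,\boldsymbol\theta_m^*)\le\frac e{e-1}\,\mathcal L(\boldsymbol\theta^*)\le\frac e{e-1}\log\mathcal Z.$$

## 6 Comparison and extensions

### 6.1 What has been removed

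| Step | Proof in [1] | This proof |
|---|---|---|
| $\log\mathcal Z\le\mathcal R$ | Rényi divergence and Lagrangian dual decomposition | Summing the definition of $h_j$ |
| Value at a minimizer | Fenchel duality, the conjugate of $A$, and identification of the dual optimizer | One directional derivative |
| The factor $e/(e-1)$ | Concave closures and the correlation gap theorem | A threshold and concavity of $1-e^{-s}$ |
| $\tilde f(\boldsymbol\mu)\le\mathbb E_{\mathbb Q_{\boldsymbol\theta}}[F]$ | Strong Rayleigh property and negative association [9], followed by [6, 7] | Lemma 1 and identity (1) |

One could shorten the original argument by citing [8] in place of [9], and [6] in place of the correlation gap theorem. That version would still need the duality step, a comparison of the concave closures with $\bar f$, and a proof of Rayleigh monotonicity.

Lemma 1 is exactly what the validity of $\mathcal L$ requires. All bases have the same size, so we may shift $\boldsymbol\theta$ to be nonnegative. Then $F(X)=\boldsymbol\theta(X)+\varepsilon[\![X\cap S\ne\emptyset]\!]$ is a facility location function for $\varepsilon>0$. For this function, $\mathcal L(\boldsymbol\theta)\le\log\mathcal Z$ reads
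$$\varepsilon\Big(1-\prod_{i\in S}(1-\mu_i)\Big)\le\log\Big(1+(e^\varepsilon-1)\,\mathbb Q_{\boldsymbol\theta}(\mathbf X\cap S\ne\emptyset)\Big).$$
Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives back the lemma.

### 6.2 Other decompositions and other matroids

The next two results are proved in Appendix B and are not used for Theorem 1. So far we have split $F$ into one term per customer. The framework of [1] also allows other splittings into monotone $M^\natural$-concave terms. Such terms are submodular, and a different comparison point covers all of them.

**Proposition 3.** *Theorem 1 also holds when $\mathcal R$ is built from any decomposition of the facility location function $F$ into nonnegative monotone submodular terms.*

Next, the factor $e/(e-1)$ survives if we omit the product from (3). The resulting weaker chain holds for every matroid, by a theorem of Anari et al. [10].

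**Proposition 4.** *Theorem 1 holds for the bases of an arbitrary matroid if $\mathcal L(\boldsymbol\theta)$ is replaced by*
$$H+\sum_{j=1}^m\int_0^\infty\big(1-e^{-\boldsymbol\mu(S_j(t))}\big)\,dt.$$

This statement concerns only the quality of the bounds. It does not provide an efficient way to evaluate $A$ for general matroids.

## 7 Conclusion

We gave a self-contained proof of the certified $e/(e-1)$ guarantee of Djolonga, Jegelka and Krause, for both of their objectives and for every minimizer. It uses optimality through a single derivative, the objective through its level sets, and the matroid through a single deletion inequality.

## Footnotes

¹ As in the proof in [1], $\mathcal R$ denotes the objective that was minimized. A minimizer for $\mathcal D=2^V$ may also be evaluated in the objective for $\mathcal D=\mathcal M$, which is no larger and still bounds $\log\mathcal Z$. The opposite combination fails in positive rank: adding a large constant to all entries of $\boldsymbol\theta_1$ leaves the objective for $\mathcal M$ unchanged and makes the one for $2^V$ arbitrarily large.

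## A Proofs

*Proof of Lemma 1.* Put $x_\ell=e^{\theta_\ell}$, and let
$$W(T)=\sum_{B\in\mathcal M,\ B\subseteq T}\ \prod_{\ell\in B}x_\ell .$$
Then $\mathbb Q_{\boldsymbol\theta}(\mathbf X\cap S=\emptyset)=W(V\setminus S)/W(V)$, and in particular $1-\mu_i=W(V-i)/W(V)$. Removing the elements of $S$ from $V$ one at a time, we see that it suffices to show
$$W(T)\le(1-\mu_i)\,W(T+i)\qquad\text{for all } i\in V \text{ and } T\subseteq V-i.$$
This is trivial if $W(T)=0$. Otherwise $W(V-i)\ge W(T)>0$, and the claim is
$$\rho(T)\ge\rho(V-i),\qquad\text{where }\rho(T)=W(T+i)/W(T).\tag{5}$$
In a direct sum, $W$ is a product over the summands, and those not containing $i$ cancel in $\rho$. So we may assume that the matroid is regular or uniform. We may also assume that its rank is positive, since otherwise $\rho=1$.

*Regular case.* Let $G_T=\sum_{\ell\in T}x_\ell\mathbf u_\ell\mathbf u_\ell^\top$. The Cauchy–Binet formula gives $W(T)=\det G_T$. Thus $G_T$ is positive definite, and
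$$\rho(T)=\det\big(I+x_iG_T^{-1}\mathbf u_i\mathbf u_i^\top\big)=1+x_i\,\mathbf u_i^\top G_T^{-1}\mathbf u_i.$$
Since $G_T\preceq G_{V-i}$, we have $G_T^{-1}\succeq G_{V-i}^{-1}$, which proves (5).

*Uniform case.* Here $W(T)=e_k(T)$, the $k$-th elementary symmetric polynomial in $(x_\ell)_{\ell\in T}$. Thus $\rho(T)=1+x_i\,e_{k-1}(T)/e_k(T)$, and (5) becomes the Newton-type inequality
$$e_k(T)\,e_{k-1}(V-i)\le e_{k-1}(T)\,e_k(V-i).$$
We compare coefficients. A monomial on the left has, for some $d\ge1$, exactly $k-d$ squared variables, all from $T$, and $2d-1$ variables of degree one. Say that $p$ of the latter are from $T$. Choosing which of these come from the first factor, we find the coefficient $\binom pd$ on the left and $\binom p{d-1}$ on the right. As $p\le2d-1$, we have $\binom pd\le\binom p{d-1}$. $\square$

*Proof of Proposition 1.* We have
$$\log\mathcal Z=A(\boldsymbol\theta)+\log\mathbb E_{\mathbb Q_{\boldsymbol\theta}}\big[e^{F(\mathbf X)-\boldsymbol\theta(\mathbf X)}\big].$$
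By Jensen's inequality, the last term is at least $\mathbb E_{\mathbb Q_{\boldsymbol\theta}}[F]-\boldsymbol\mu^\top\boldsymbol\theta$. It is at most $\sum_jh_j(\boldsymbol\theta_j)$, because $F_j(X)-\boldsymbol\theta_j(X)\le h_j(\boldsymbol\theta_j)$ for all $j$ and all $X\in\mathcal M$. $\square$

*Proof of Proposition 2.* Write $\mathcal R^*=A(\boldsymbol\theta^*)+h^*$ for the minimum, where $h^*=\sum_jh_j(\boldsymbol\theta_j^*)$. Take any $\boldsymbol\eta_1,\dots,\boldsymbol\eta_m$, with sum $\boldsymbol\eta$. For $0<\varepsilon\le1$, compare the minimizer with the point $\big((1-\varepsilon)\boldsymbol\theta_j^*+\varepsilon\boldsymbol\eta_j\big)_j$. Convexity of the $h_j$ gives
$$A(\boldsymbol\theta^*)+h^*\le A\big(\boldsymbol\theta^*+\varepsilon(\boldsymbol\eta-\boldsymbol\theta^*)\big)+(1-\varepsilon)h^*+\varepsilon\sum_jh_j(\boldsymbol\eta_j).$$
Rearranging, dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ yields $h^*\le\boldsymbol\mu^\top(\boldsymbol\eta-\boldsymbol\theta^*)+\sum_jh_j(\boldsymbol\eta_j)$. After adding $A(\boldsymbol\theta^*)$, this is
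$$\mathcal R^*\le H+\sum_j\big(h_j(\boldsymbol\eta_j)+\boldsymbol\mu^\top\boldsymbol\eta_j\big).\tag{6}$$

The function $s_j(t)=\boldsymbol\mu(S_j(t))$ is nonincreasing and eventually zero. Choose
$$\tau_j=\inf\{t\ge0:s_j(t)\le1\},\qquad\eta_{j,i}=\max\{w_{i,j}-\tau_j,0\}=\int_{\tau_j}^\infty[\![i\in S_j(t)]\!]\,dt.$$
These numbers are nonnegative and $w_{i,j}\le\tau_j+\eta_{j,i}$, so $F_j(X)\le\tau_j+\boldsymbol\eta_j(X)$ for every $X\subseteq V$. Hence $h_j(\boldsymbol\eta_j)\le\tau_j$ for either choice of $\mathcal D$, and
$$h_j(\boldsymbol\eta_j)+\boldsymbol\mu^\top\boldsymbol\eta_j\le\tau_j+\int_{\tau_j}^\infty s_j(t)\,dt=\int_0^\infty\min\{1,s_j(t)\}\,dt.$$
Substituting into (6) gives $\mathcal R^*\le H+\bar f(\boldsymbol\mu)$. $\square$

*Proof of Theorem 1.* By (4), Propositions 1 and 2, and $H\ge0$,
$$\mathcal L(\boldsymbol\theta^*)\le H+\mathbb E_{\mathbb Q_{\boldsymbol\theta^*}}[F]\le\log\mathcal Z\le\mathcal R^*\le H+\bar f(\boldsymbol\mu)\le\frac{H+\tilde f(\boldsymbol\mu)}c=\frac{\mathcal L(\boldsymbol\theta^*)}c.$$
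The last inequality of the theorem follows from the first. $\square$

## B Proofs of the extensions

*Proof of Proposition 3.* The proofs of (4), Proposition 1 and (6) do not depend on the decomposition used in $\mathcal R$. It therefore suffices to show that $c(\mathcal R^*-H)\le\tilde f(\boldsymbol\mu)$. We apply the differential inequality argument of Calinescu et al. [11] directly to (6).

For $Y\subseteq V$ take $\eta_{j,i}=F_j(Y+i)-F_j(Y)$. Monotonicity and submodularity give $F_j(X)\le F_j(X\cup Y)\le F_j(Y)+\boldsymbol\eta_j(X)$, so $h_j(\boldsymbol\eta_j)\le F_j(Y)$. By (6),
$$\mathcal R^*-H\le F(Y)+\sum_i\mu_i\big(F(Y+i)-F(Y)\big)\le F(Y)+\sum_i\mu_i\big(F(Y+i)-F(Y-i)\big).$$
Now let $Y$ contain each $i$ independently with probability $t\mu_i$, where $t\in[0,1]$. The right-hand side has mean $\varphi(t)+\varphi'(t)$, where $\varphi(t)=\tilde f(t\boldsymbol\mu)$. Multiplying by $e^t$, integrating over $[0,1]$ and using $\varphi(0)=0$, we get $(e-1)(\mathcal R^*-H)\le e\,\tilde f(\boldsymbol\mu)$. $\square$

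*Proof of Proposition 4.* We use the following theorem of [10]: for every matroid, the logarithm of $\sum_{B\in\mathcal M}\prod_{i\in B}z_i$ is concave on $(0,\infty)^n$. By rescaling the variables, the same is true of $g(\mathbf z)=\mathbb E_{\mathbb Q_{\boldsymbol\theta}}\big[\prod_{i\in\mathbf X}z_i\big]$. Since $g(\mathbf 1)=1$ and $\nabla g(\mathbf 1)=\boldsymbol\mu$, the tangent plane of $\log g$ at $\mathbf 1$ gives
$$g(\mathbf z)\le\exp\big(\boldsymbol\mu^\top(\mathbf z-\mathbf 1)\big).$$
Letting $\mathbf z$ tend to the indicator vector of $V\setminus S$ yields $\mathbb Q_{\boldsymbol\theta}(\mathbf X\cap S=\emptyset)\le e^{-\boldsymbol\mu(S)}$, a weak form of an inequality of Anari and Dereziński [12, Eq. (2)].

Thus (3) holds with its third term omitted. It follows that (4) holds with $\tilde f(\boldsymbol\mu)$ replaced by $\sum_j\int_0^\infty(1-e^{-\boldsymbol\mu(S_j(t))})\,dt$. Propositions 1 and 2 use only that $\mathcal M$ is nonempty, so the proof of Theorem 1 applies with the same replacement. $\square$
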